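\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\lh}{\curvearrowleft}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{\mathbf{r}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Growth Under Multiplicative Dynamic Feedback]{Lower Bounds on the Growth of Chen--Fliess Series Under Multiplicative Dynamic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The aim of this article is to determine how far the formal theory of multiplicative dynamic output feedback can be upgraded to a globally convergent one. The plant $c$ and the purely improper controller $d$ are entire Chen--Fliess series. For a single input, the series of the closed-loop gain is shown to have Gevrey order less than one only if the loop series $d\circ c$ is linear. The same holds for several inputs if the loop is strongly connected and some channel feeds directly back into itself, and neither hypothesis can be dropped. For a single input, the bound passes to the closed-loop output when $c$ and $d$ have Gevrey order less than one and either $c$ is rational or one of the two has finite Volterra order. For polynomial $c$ and $d$ with any number of inputs, a graph criterion decides whether the closed loop is entire. The main tool is a version of Nevanlinna's lemma on the logarithmic derivative for Chen--Fliess series.

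\smallskip
\noindent{\tiny\textbf{Key words}: Chen--Fliess series; multiplicative feedback; Gevrey order; logarithmic derivative.}

\noindent{\tiny\textbf{MSC2020}: 93C10 (primary), 93B52, 30D35 (secondary).}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article concerns the size of the coefficients of a Chen--Fliess series \cite{Fliess} once a multiplicative loop has been closed around it. A plant $F_c$ with $m$ inputs and $q$ outputs is coupled to a controller $F_d$ by $u=v\cdot F_d[F_c[u]]$, where $v$ is the external input and the product is componentwise. Assume that $d$ is \emph{purely improper}, that is, each component has a nonzero constant term. Extending the scalar theory of \cite{GEF}, Ebrahimi-Fard and Venkatesh \cite{EFV} proved that the closed loop has the generating series
\begin{equation}\label{eq:formula}
y=c\,\check{@}\,d=c\lh g,\qquad g=\big(d^{\sh-1}\circ c\big)^{\star-1},
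\end{equation}
where the inverse in their group $\star$ is computed by the antipode of a Hopf algebra. Since $u=v\cdot F_g[v]$, we call $g$ the \emph{gain series}. We call $h=d\circ c$ the \emph{loop series}.

Formula \eqref{eq:formula} is an identity of formal series, and its convergence was left for later work in \cite{V}. One would like the closed loop to stay among the \emph{globally convergent} series, those of Gevrey order less than one \cite{WA,VG}. This class contains the polynomials and the rational series, that is, the series of bilinear systems. For additive feedback such a closure property is known to fail. Thitsa and Gray \cite{TG} computed worst-case radii of convergence, and Venkatesh and Gray \cite{VG} gave a counterexample for static feedback. Worst-case results leave room for many well-behaved nonlinear loops. The bounds proved here for multiplicative feedback apply to each individual loop.

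\smallskip
The results fall into two groups. Those in \emph{systems theory} assume that $c$ and $d$ are entire and that $d$ is purely improper.
\begin{enumerate}[(i)]
\item If $m=1$ and $h$ is nonlinear, then $g$ has Gevrey order exactly one. No state space realization is assumed. The same holds for $m>1$ if the loop is strongly connected and has a direct channel (Definition~\ref{de:graph} and Theorem~\ref{th:main}).

\item If a strongly connected nonlinear loop has a globally convergent gain, then each $g_i$ is a polynomial times the exponential of a polynomial. This does happen with two inputs (Example~\ref{ex:two}).

\item For globally convergent $c$ and $d$, the bound in (i) also holds for $y$ if $d$ has finite Volterra order, or if $m=1$ and $c$ is rational or has finite Volterra order (Theorem~\ref{th:output}). Thus two bilinear systems in a single-input loop give a bilinear closed loop only if $h$ is linear.

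\item If $m=1$ and $h$ is nonlinear and either rational or of finite Volterra order, then $y$ is not even entire (Theorem~\ref{th:radius}). For polynomial $c,d$ and any $m$, there is an exact criterion for $y$ to be entire (Theorem~\ref{th:poly}).
\end{enumerate}

\noindent The results in \emph{function theory} are the following.
\begin{enumerate}[(i)]
\item An entire series that is a polynomial in the logarithmic derivatives of other entire series grows at most like a power of the logarithm of their growth (Theorem~\ref{th:lld}).

\item A globally convergent divisor of a nonzero polynomial, in the shuffle algebra of entire series, is a polynomial times the exponential of a polynomial (Theorem~\ref{th:had}).
\end{enumerate}

The strategy is modelled on the theorems of Malmquist, Wittich and Clunie on complex differential equations, and Lemma~\ref{le:borel} is a form of Borel's growth lemma; see \cite{Laine}. Nevanlinna's lemma is known in finitely many variables \cite{Vitter}, and the use of random paths in value distribution theory is classical \cite{Carne}. Here the domain is infinite-dimensional and the derivations do not commute, so a different proof is given.

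Two limitations should be stated. First, it is not decided whether the bound for $y$ in (iii) holds for all globally convergent $c$ and $d$. Second, the lower bounds concern coefficients, or equivalently complex inputs. They do not assert finite escape time for real inputs.

\smallskip
Section~\ref{sec:paths} treats series as functions on complex paths and recalls the interconnections. Section~\ref{sec:lld} develops the function theory. The bound for the gain is proved in Section~\ref{sec:gain} and transferred to the output in Section~\ref{sec:output}. Section~\ref{sec:radius} deals with finite radii of convergence.

\subsection{Preliminaries: Formal Power Series}

Let $X=\{x_0,x_1,\ldots,x_m\}$. Series have complex coefficients, so real series are included. A vector of series has a property when each component has it.
\begin{enumerate}
\item The empty word is $\one$, and $f(\eta)$ is the coefficient of the word $\eta$ in $f$. The length of $\eta$ is $|\eta|$, and its \emph{degree} $\deg\eta$ is the number of its letters different from $x_0$. The degree, or Volterra order, of $f$ is the supremum of the degrees in $\supp f$. A series is \emph{natural} if $\deg f\le0$, \emph{linear} if $\deg f\le1$, and a \emph{polynomial} if its support is finite.

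\item Under the shuffle product $\sh$, the polynomials form a free commutative algebra (Radford's theorem \cite{Reut}). Hence all series form an integral domain. Juxtaposition and powers of letters denote catenation. Powers of series, quotients, $\prod$, $\exp$ and $\log$ refer to $\sh$.

\item The left shifts are given by $(\partial_\eta f)(\xi)=f(\eta\xi)$. The maps $\partial_j=\partial_{x_j}$ are derivations for $\sh$, and $\partial_{\eta x_j}=\partial_j\partial_\eta$. A series is \emph{rational} if its shifts span a finite-dimensional space.

\item The \emph{Gevrey order} of $f$ is the infimum of the $s\ge0$ for which a bound $|f(\eta)|\le KA^{|\eta|}(|\eta|!)^s$ holds. We call $f$ \emph{globally convergent} (GC) if this order is less than one. We call $f$ \emph{entire} if such a bound holds with $s=1$ for every $A>0$, with $K$ depending on $A$. Rational series are GC, and GC series are entire.
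\end{enumerate}

\section{Chen--Fliess Series on Complex Paths and Their Interconnections}\label{sec:paths}

\subsection{Complex Paths}

A \emph{path} is an element $\gamma=(u_0,\ldots,u_m)$ of $L^1([0,T];\CC^{m+1})$ for some $T\ge0$. Ordinary inputs have $u_0=1$. Write $\gamma|_t$ for the restriction to $[0,t]$, and $\gamma*\gamma'$ for $\gamma$ followed by $\gamma'$. Put
\[
\one[\gamma]=1,\qquad (x_j\eta)[\gamma]=\int_0^Tu_j(t)\,\eta[\gamma|_t]\,dt,\qquad f[\gamma]=\sum_\eta f(\eta)\,\eta[\gamma].
\]
For $\rr=(r_0,\ldots,r_m)$, let $B(\rr)$ be the set of paths with $\|u_j\|_1\le r_j$ for all $j$, and let $M(\rr,f)=\sup_{B(\rr)}|f[\gamma]|$. We write $r$ for $\rr=(r,\ldots,r)$. Since
\begin{equation}\label{eq:simplex}
\sum_{|\eta|=n}|\eta[\gamma]|\le\frac1{n!}\Big(\sum_j\|u_j\|_1\Big)^n,
\end{equation}
an entire series converges absolutely and uniformly on each $B(\rr)$.

Let $\sigma_j(z)$ be the path on $[0,1]$ with $u_j=z$ and all other components zero. If $\eta=x_{j_1}\cdots x_{j_n}$, then $f(\eta)$ is the coefficient of $z_1\cdots z_n$ in $f[\sigma_{j_n}(z_n)*\cdots*\sigma_{j_1}(z_1)]$. Cauchy's inequality gives
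\begin{equation}\label{eq:cauchy}
|f(\eta)|\le M(\rr,f)\,\frac{n^n}{r_{j_1}\cdots r_{j_n}}.
\end{equation}
In particular, an entire series is determined by its values. If $f$ is any series with nonnegative coefficients, then \eqref{eq:cauchy} holds by positivity, with the supremum taken over nonnegative paths only.

\begin{lemma}\label{le:dict}
Let $f$ be entire, and let $r\to\infty$.
\begin{enumerate}[(i)]
\item $f$ is a polynomial if and only if $M(r,f)=O(r^N)$ for some $N$.
\item $f$ is GC if and only if $\log^+M(r,f)=O(r^\rho)$ for some $\rho$.
\item If $M((1,r,\ldots,r),f)$ is bounded, then $f$ is natural.
\end{enumerate}
\end{lemma}

\begin{proof}
The ``only if'' parts follow from \eqref{eq:simplex}, with $\rho=1/(1-s)$ in (ii). For the rest use \eqref{eq:cauchy}. Let $r\to\infty$ in (i) and (iii). In (ii), assume $\rho\ge1$ and take $r=n^{1/\rho}$.
\end{proof}

\subsection{Interconnections}

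The products in \eqref{eq:formula} are linear in the left argument, fix the empty word, and satisfy
\[
x_j\eta\lh g=x_j\big(g_j\sh(\eta\lh g)\big),\qquad x'_j\eta\circ c=x_0\big(c_j\sh(\eta\circ c)\big).
\]
Here $g_0=c_0=1$, and $x'_0,\ldots,x'_q$ are the letters of the controller. Both products are shuffle morphisms in the left argument \cite{EFV}. For a path $\gamma$, put
\[
\Phi_g\gamma=\big(u_j(t)\,g_j[\gamma|_t]\big)_{j=0}^m,\qquad \Psi_c\gamma=\big(u_0(t)\,c_j[\gamma|_t]\big)_{j=0}^q.
\]
The \emph{translate} $f^\gamma$ is defined by $f^\gamma(\eta)=(\partial_\eta f)[\gamma]$.

\begin{lemma}\label{le:closure}
Entire series are closed under shifts, translation, $\sh$, $\exp$, $\lh$ and $\circ$. Evaluation on a path turns $\sh$ and $\exp$ into the ordinary product and exponential, and
\[
f^\gamma[\gamma']=f[\gamma*\gamma'],\qquad(f\lh g)[\gamma]=f[\Phi_g\gamma],\qquad(d\circ c)[\gamma]=d[\Psi_c\gamma].
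\]
\end{lemma}

\begin{proof}
The claim for shifts is immediate. For polynomials, the formulas are the identities of Ree and Chen \cite{Reut} and the defining recursions. By monotone convergence they extend to nonnegative series and nonnegative paths. The resulting series are bounded on the nonnegative part of every $B(r)$, so they are entire by \eqref{eq:cauchy}. The general case follows by domination.
\end{proof}

Translation is a shuffle morphism commuting with shifts, and its inverse is translation by the reversed path. It preserves the degree, polynomials and GC series. A suitable translate of a nonzero entire series has a nonzero constant term.

\subsection{The Feedback Equations}

From now on $c$ and $d$ are entire and $d$ is purely improper. By \cite[Sections~2 and~3]{EFV}, the series $h=d\circ c$, $g$ and $y$ satisfy
\begin{equation}\label{eq:loop}
g=h\lh g,\qquad y=c\lh g,\qquad g=d\circ y.
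\end{equation}
The map $g'\mapsto h\lh g'$ is an ultrametric contraction, so $g$ is its only fixed point. The series $h$ is entire, $g_i(\one)=h_i(\one)\ne0$, and $\partial_jh_i=0$ for $j\ge1$. By Lemma~\ref{le:closure}, $y$ is entire if and only if $g$ is.

Write $\Phi f=f\lh g$. This morphism fixes natural series. It is injective, because it multiplies the coefficients of the shortest words of $f$ by nonzero constants. Its definition gives
\begin{equation}\label{eq:chain}
\partial_j\Phi f=g_j\sh\Phi\partial_jf,\qquad j=0,\ldots,m.
\end{equation}
The standard majorant argument provides an upper bound.

\begin{lemma}\label{le:upper}
The series $g$ and $y$ have Gevrey order at most one.
\end{lemma}

\begin{proof}
Let $\bar h$ and $\bar c$ be obtained by taking absolute values of the coefficients. The iterates $g^{(0)}=0$, $g^{(k+1)}=\bar h\lh g^{(k)}$ increase to a majorant $\bar g$ of $g$. Choose $K\ge1$ with $M(1,\bar h_i)\le K$ for all $i$. By induction, every iterate is at most $K$ on the nonnegative paths in $B(1/K)$. So $\bar g$ and $\bar c\lh\bar g$ are bounded there, and \eqref{eq:cauchy} applies.
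\end{proof}

\section{Logarithmic Derivatives of Chen--Fliess Series}\label{sec:lld}

For an entire $f$ with $f(\one)\neq0$ and for $0<\delta\le1$, set
\[
\Lambda_\delta(\rr,f)=\log\frac{M((1+\delta)\rr,f)}{|f(\one)|}\ \ge0.
\]
Given $\gamma\in B(\rr)$, let $\gamma_0=\lambda\gamma$, where $\lambda$ is distributed on the circle $|\lambda|=1+\delta/2$ according to harmonic measure from the point $1$. This measure has density at most $5/\delta$ with respect to the uniform one. Subharmonicity in $\lambda$ gives, for every entire $w$,
\begin{equation}\label{eq:start}
\log|w[\gamma]|\le\EE\log|w[\gamma_0]|,\qquad
\EE\log\frac{M((1+\delta)\rr,f)}{|f[\gamma_0]|}\le\frac5\delta\,\Lambda_\delta(\rr,f).
\end{equation}
Writing $\log|w|=\log|f\sh w|-\log|f|$ at $\gamma_0$ yields
\begin{equation}\label{eq:div}
\log M(\rr,w)\le\log M((1+\delta)\rr,f\sh w)+\frac5\delta\,\Lambda_\delta(\rr,f)-\log|f(\one)|.
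\end{equation}
After a translation, \eqref{eq:div} with $\delta=1$ and Lemma~\ref{le:dict} give the following.

\begin{lemma}\label{le:div}
Let $f\neq0$ and $w$ be entire. If $f$ and $f\sh w$ are both polynomials, then so is $w$. If they are both GC, then so is $w$.
\end{lemma}

\subsection{The Main Estimate}

For a finite family $f=(f_i)$ of nonzero series, let $\LL(f)$ be the unital $\CC$-algebra generated by the quotients $\partial_\eta f_i/f_i$. It is stable under every $\partial_j$.

\begin{theorem}\label{th:lld}
Let $a$, $w$ and the $f_i$ be entire, with $f_i(\one)\ne0$. Suppose that $w=a\sh L$ with $L\in\LL(f)$. Then there are constants $C,N$ such that, whenever all $r_j\ge1$ and $0<\delta\le1$,
\[
M(\rr,w)\le C\,M((1+\delta)\rr,a)\,(\Lambda/\delta)^N,\qquad\Lambda=1+\sum_i\Lambda_\delta(\rr,f_i).
\]
In particular, an entire element of $\LL(f)$ is a polynomial if the $f_i$ are GC.
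\end{theorem}

\begin{proof}
Write $L$ as a polynomial of degree at most $k$ in quotients $\partial_\eta f_i/f_i$ with $|\eta|\le n$, where $n\ge1$. Put $\ell=n(m+1)$. For $z\in\CC^\ell$, let $\pi(z)$ be the concatenation of $\ell$ segments $\sigma_j(z_\nu)$ whose directions run $n$ times through $j=0,\ldots,m$. For any path $\beta$ and $|\eta|\le n$, the number $(\partial_\eta f_i)[\beta]$ is a Taylor coefficient of order $|\eta|$ of $z\mapsto f_i[\beta*\pi(z)]$.

Fix $\gamma\in B(\rr)$, and set
\[
J=\lceil5\Lambda/\delta\rceil,\qquad\varepsilon=\frac{\delta}{2\ell J},\qquad\theta=\frac1{2\ell J}.
\]
Start a random walk at the path $\gamma_0$ of \eqref{eq:start}, and put $\gamma_{j+1}=\gamma_j*\pi(\zeta_j)$. The $\zeta_j$ are independent and uniform on the torus $|z_1|=\cdots=|z_\ell|=\varepsilon$. For $j<J$ and $\max|z_\nu|\le\varepsilon$, the path $\gamma_j*\pi(z)$ lies in $B((1+\delta)\rr)$. On this set the functions
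\[
\varphi_i(\beta)=\log M((1+\delta)\rr,f_i)-\log|f_i[\beta]|
\]
are nonnegative, and $\varphi_i(\gamma_j*\pi(z))$ is superharmonic in each $z_\nu$. Hence the numbers $b_j=\sum_i\EE\,\varphi_i(\gamma_j)$ satisfy
\[
J\ge b_0\ge b_1\ge\cdots\ge b_J\ge0,
\]
where the first inequality is \eqref{eq:start}. Choose $j<J$ with $b_j-b_{j+1}\le1$. Almost surely, $f_i[\gamma_j]\ne0$ for all $i$.

For $\max|z_\nu|\le\theta\varepsilon$, the Poisson kernel of the torus is at least $(1-2\theta)^\ell\ge1-1/J$. Since $\varphi_i\ge0$, it follows that
\[
\varphi_i(\gamma_j*\pi(z))\ge(1-1/J)\,\EE[\varphi_i(\gamma_{j+1})\mid\gamma_j]=:\varphi_i(\gamma_j)-D_i.
\]
Taking $z=0$ shows that $D_i\ge0$. The sum $D=\sum_iD_i$ satisfies
\[
\EE D=b_j-b_{j+1}+b_{j+1}/J\le2.
\]
On the smaller polydisc we thus have $|f_i[\gamma_j*\pi(z)]|\le e^D|f_i[\gamma_j]|$. Cauchy's inequality gives
\[
|(\partial_\eta f_i)[\gamma_j]|\le e^D(\theta\varepsilon)^{-n}\,|f_i[\gamma_j]|,\qquad|\eta|\le n.
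\]
Consequently $|w[\gamma_j]|\le C\,M((1+\delta)\rr,a)\,e^{kD}(\theta\varepsilon)^{-kn}$. By subharmonicity, $\log|w[\gamma]|\le\EE\log|w[\gamma_j]|$. Since $\EE D\le2$ and $(\theta\varepsilon)^{-1}=O((\Lambda/\delta)^3)$, the estimate follows with $N=3kn$. The last assertion is the case $a=1$, $\delta=1$, combined with Lemma~\ref{le:dict}.
\end{proof}

The next lemma is used when a series is bounded in terms of its own logarithm.

\begin{lemma}\label{le:borel}
Let $m=1$, let $f$ be entire, and put $T(\rr)=\log^+M(\rr,f)$. Suppose that there is a constant $C$ with
\begin{equation}\label{eq:borel}
T(\rr)\le\frac C\delta\log\frac{2+T((1+\delta)\rr)}\delta
\end{equation}
for all $0<\delta\le1$, $1\le r_0\le3$ and $r_1\ge1$. Then $f$ is natural.
\end{lemma}

\begin{proof}
The inequality $\log x\le2\sqrt x$ gives
\[
T(\rr)\le\tfrac1{16}\big(2+T((1+\delta)\rr)\big)+16C^2\delta^{-3}.
\]
Iterate this from $\rr=(1,r)$ with $\delta=2^{-1},2^{-2},\ldots$. Since $\prod_{j\ge1}(1+2^{-j})<3$ and $T((3,3r))<\infty$, we obtain
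\[
T((1,r))\le\sum_{j\ge1}16^{1-j}\big(1+16C^28^j\big).
\]
This bound is finite and independent of $r$, so Lemma~\ref{le:dict}(iii) applies.
\end{proof}

\subsection{Elementary Series}

\begin{definition}
A series is \emph{elementary} if it equals $p\sh\exp(P)$ with polynomials $p\ne0$ and $P$.
\end{definition}

Elementary series are GC. Their translates and their nonzero shifts are elementary.

\begin{theorem}\label{th:had}
Let $f$ be GC and $w$ entire. If $f\sh w$ is elementary, then $f$ and $w$ are elementary.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:div}, $w$ is GC, so it suffices to treat $f$. Absorbing the exponential into $w$, we may assume that $Q=f\sh w$ is a polynomial. After translation and scaling, $f(\one)=Q(\one)=1$. Let $\log^+M(r,f)=O(r^\rho)$.

Let $R$ be the shuffle algebra of polynomials, which is integrally closed by Radford's theorem. Write $f_\lambda=\sum_\eta f(\eta)\lambda^{|\eta|}\eta\in R[[\lambda]]$, and define $Q_\lambda$ likewise. Put
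\[
\log f_\lambda=-\sum_{n\ge1}L_n\frac{\lambda^n}n,\qquad Q_\lambda=\prod_{j=1}^N(1-\beta_j\lambda).
\]
Here $L_n\in R$, and the $\beta_j$ are nonzero elements of a splitting field, integral over $R$.

For each path $\gamma$, evaluation on $\gamma$ extends to a homomorphism $\chi:R[\beta_1,\ldots,\beta_N]\to\CC$. The entire function $\lambda\mapsto f[\lambda\gamma]$ has order at most $\rho$ and divides $\prod_j(1-\chi(\beta_j)\lambda)$. By Hadamard's theorem, there is a set $I\subseteq\{1,\ldots,N\}$, depending on $\chi$, such that $\chi$ annihilates
\[
E_{I,n}=L_n-\sum_{j\in I}\beta_j^n\qquad\text{for all }n>\rho.
\]
We claim that a single set $I$ satisfies $E_{I,n}=0$ for all $n>\rho$. Otherwise, choose a nonzero $E_{I,n_I}$ with $n_I>\rho$ for every $I$. Their product is nonzero and integral over $R$, so it divides a nonzero element of $R$. That element would vanish on every path, contradicting \eqref{eq:cauchy}.

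A finite multiset of nonzero elements is determined by its power sums of large exponent. So the multiset $(\beta_j)_{j\in I}$ is Galois invariant, and $p_\lambda=\prod_{j\in I}(1-\beta_j\lambda)$ lies in $R[\lambda]$. By the claim, $P_\lambda=\log f_\lambda-\log p_\lambda$ also lies in $R[\lambda]$. Evaluate $f_\lambda=p_\lambda\sh\exp(P_\lambda)$ on an arbitrary path and set $\lambda=1$.
\end{proof}

\section{Growth of the Gain Under Multiplicative Feedback}\label{sec:gain}

\begin{definition}\label{de:graph}
The \emph{loop graph} has vertices $1,\ldots,m$, and an arc $i\to j$ whenever $x_j$ occurs in a word of $\supp h_i$. Channel $i$ is \emph{direct} if some word of $\supp h_i$ has a prefix $x_0^ax_i$ with $a\ge0$.
\end{definition}

If $m=1$ and $h$ is not natural, then the graph is strongly connected and the channel is direct.

\begin{theorem}\label{th:main}
Let $c,d$ be entire and $d$ purely improper. Assume that the loop graph is strongly connected and that $h=d\circ c$ is not linear.
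\begin{enumerate}[(i)]
\item If $g$ is GC, then every $g_i$ is elementary.
\item If some channel is direct, then $g$ has Gevrey order exactly one.
\end{enumerate}
\end{theorem}

For a word $\eta$, let $g^\eta$ be the shuffle product of the $g_j$ over the letters $x_j$ of $\eta$, counted with multiplicity. Starting from $\Phi h_i=g_i$, induction with \eqref{eq:chain} gives
\begin{equation}\label{eq:key}
\frac{g^\eta}{g_i}\sh\Phi\partial_\eta h_i\in\LL(g).
\end{equation}
The idea is to multiply these expressions along a cycle, so that the denominators cancel.

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Choose $\eta\in\supp h_i$ containing input letters $x_j$ and $x_k$ in two different positions. Choose a directed path $k=i_1\to\cdots\to i_n=i$, with $n=1$ if $k=i$. For $\nu<n$, pick $\eta_\nu\in\supp h_{i_\nu}$ containing $x_{i_{\nu+1}}$, and put $\eta_n=\eta$. Then $G=\prod_\nu g^{\eta_\nu}/\prod_\nu g_{i_\nu}$ is a monomial in $g_1,\ldots,g_m$ with nonnegative exponents, and it contains the factor $g_j$. The series
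\[
G\sh\prod_\nu\Phi\partial_{\eta_\nu}h_{i_\nu}
\]
is therefore entire and nonzero. It lies in $\LL(g)$ by \eqref{eq:key}, so it is a polynomial by Theorem~\ref{th:lld}. By Theorem~\ref{th:had}, $g_j$ is elementary.

This property propagates along arcs. Suppose that $g_a=\Phi h_a$ is elementary. Let $\xi x_b$ be a prefix of a word in $\supp h_a$, and assume inductively that $\Phi\partial_\xi h_a$ is elementary. Its shift
\[
\partial_b\Phi\partial_\xi h_a=g_b\sh\Phi\partial_{\xi x_b}h_a
\]
is nonzero, hence elementary. By Theorem~\ref{th:had}, so are both factors. Thus $g_b$ is elementary whenever $a\to b$, and strong connectivity finishes the proof.
\end{proof}

Part (ii) follows from part (i), Lemma~\ref{le:upper} and the next statement.

\begin{proposition}\label{pr:direct}
If $g$ is entire and channel $i$ is direct, then $g_i$ is not elementary.
\end{proposition}

\begin{proof}
Suppose that $g_i$ is elementary. We first reduce to one input. Take $a$ with $\partial_{x_0^ax_i}h_i\ne0$, and a path $\gamma$ on which $g_i\sh\Phi\partial_{x_0^ax_i}h_i$ does not vanish. In the translates $g_i^\gamma$ and $h_i^{\Phi_g\gamma}$, delete all words containing a letter other than $x_0$ or $x_i$. Call the results $\tilde g$ and $\tilde h$. If only the components $0$ and $i$ of $\gamma'$ are nonzero, then
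\[
\Phi_g(\gamma*\gamma')=\Phi_g\gamma*\Phi_{\tilde g}\gamma'.
\]
Hence $\tilde g=\tilde h\lh\tilde g$. Moreover $\tilde g$ is elementary with $\tilde g(\one)\ne0$, while $\tilde h$ is entire and not natural, with $\partial_i\tilde h=0$. These are the only properties used below. So assume $m=1$ and $g=p\sh\exp(P)$.

By \eqref{eq:chain}, the entire series $\kappa_a=\Phi\partial_1\partial_0^ah$ satisfy
\begin{equation}\label{eq:kappa}
\partial_1\partial_0^ag=\kappa_a\sh g,\qquad a\ge0.
\end{equation}
Thus $p\sh\kappa_a$ is a polynomial, and so is $\kappa_a$ by Lemma~\ref{le:div}. We have $\kappa_0=0$, and some $\kappa_a$ is nonzero.

\smallskip
\emph{Case 1: every $\kappa_a$ is natural.} Since $\partial_1g=0$, equation \eqref{eq:kappa} gives $\partial_1^2\partial_0^ag=0$. For every path $\gamma$, the function
\[
g[\gamma*\sigma_1(z)*\sigma_0(t)]=\sum_{a,b}(\partial_1^b\partial_0^ag)[\gamma]\,\frac{z^bt^a}{b!\,a!}
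\]
is therefore affine in $z$. Unless it vanishes identically in $z$, this forces $P[\gamma*\sigma_1(z)*\sigma_0(t)]$ to be independent of $z$. As $g(\one)\neq0$, this independence holds for $(\lambda\gamma,\lambda t)$ with small $\lambda$, and then for $(\gamma,t)$ by analyticity. So $\partial_1\partial_0^aP=0$ for all $a$, which means that $P$ is natural. Now $\deg g$ is finite. If $\kappa_a\ne0$, the right side of \eqref{eq:kappa} has degree $\deg g$ and the left side has smaller degree. This is a contradiction.

\smallskip
\emph{Case 2: some $\kappa_a$ has degree $k\ge1$.} Choose a word $\xi x_1x_0^b$ of degree $k$ in its support. Then $Q=\partial_{\xi x_1}\kappa_a$ is a nonzero natural polynomial. Since $g=\Phi h$, equation \eqref{eq:chain} reads
\[
\partial_0\Phi f=\Phi\partial_0f,\qquad\partial_1\Phi f=\Phi(h\sh\partial_1f).
\]
Applying these rules along $\xi x_1$ to $\kappa_a=\Phi\partial_1\partial_0^ah$ gives $Q=\Phi(h\sh H)$. Here $H$ is a linear combination of products of exactly $k$ series of the form $\partial_\eta h$, so it is entire. As $\Phi$ is injective and fixes $Q$, we obtain
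\[
h\sh H=Q,\qquad H\in h^k\sh\LL(h).
\]
These two relations survive translation, so we may assume $Q(\one)\ne0$, and hence $H(\one)\neq0$. From $h=Q/H$ we get $\LL(h)\subseteq\LL(H,Q)$, and therefore
\[
H^{k+1}\in Q^k\sh\LL(H,Q).
\]
Apply Theorem~\ref{th:lld} with $w=H^{k+1}$. Because $Q$ is natural, $M((1+\delta)\rr,Q)$ is bounded for $r_0\le3$, uniformly in $r_1$. So $H$ satisfies \eqref{eq:borel} and is natural. Then $h=Q/H$ is natural, a contradiction.
\end{proof}

The following examples show that both hypotheses of Theorem~\ref{th:main}(ii) are needed.

\begin{example}\label{ex:two}
Let $m=q=2$ and take the GC series
\[
c=\big(x_1,\ x_2\exp(-x_0x_1)\big),\qquad d=\big(1+x'_2,\ \exp(x'_1)\big).
\]
Then $h=\big(1+x_0x_2\exp(-x_0x_1),\ \exp(x_0x_1)\big)$ is nonlinear. Its graph is strongly connected, but no channel is direct. Substitution in \eqref{eq:loop} shows that
\[
g=\big(1+x_0x_2,\ \exp(x_0x_1+x_0x_1x_0x_2)\big),\qquad y=\big(x_1+x_1x_0x_2,\ x_2\big).
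\]
The gain is elementary, and the closed loop is a polynomial.
\end{example}

\begin{example}
Let $c=(x_1,x_1x_1)$ and $d=(1+x'_1,1+x'_2)$. Then $h=(1+x_0x_1,1+x_0x_1x_1)$ is nonlinear and channel $1$ is direct, but the graph is not strongly connected. Here $g_1=1+x_0x_1+x_0x_1x_0x_1+\cdots$ and $g_2=1+x_0x_1(g_1\sh x_1g_1)$. Both are rational, hence GC.
\end{example}

\section{Growth of the Feedback Product}\label{sec:output}

Composition does not preserve the GC class \cite[Example~2.3]{VG}. So the relation $g=d\circ y$ does not by itself carry Theorem~\ref{th:main} over to $y$.

\begin{theorem}\label{th:output}
Let $c,d$ be GC and $d$ purely improper. Assume one of the following:
\begin{enumerate}[(a)]
\item $d$ has finite degree;
\item $m=1$, and some non-natural component of $c$ is rational or has finite degree.
\end{enumerate}
If $y=c\,\check{@}\,d$ is GC, then so is $g$. Hence, if $h$ is nonlinear and the loop graph is strongly connected with a direct channel, then $y$ has Gevrey order exactly one.
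\end{theorem}

\begin{proof}
Assume that $y$ is GC, so that $g$ is entire. Put $A=1+\max_jM(r,y_j)$. The map $\Psi_y$ sends $B(r)$ into $B((r,Ar,\ldots,Ar))$.

(a) Let $\deg d\le n$. If the components $1,\ldots,q$ of a path in $B(r)$ are multiplied by $\lambda$, the value of $d_i$ becomes a polynomial in $\lambda$. It has degree at most $n$ and is bounded by $M(r,d_i)$ on the unit circle. Hence $M(r,g_i)\le A^nM(r,d_i)$, and $g$ is GC.

(b) Let $\mathcal K$ be the fraction field of the algebra of GC series. It is stable under shifts. Let $f$ be the given component of $c$, so that $\Phi f$ is GC. Choose $a$ such that $f'=\Phi\partial_1\partial_0^af$ is nonzero. The series $b=\partial_1\partial_0^a\Phi f=g\sh f'$ is nonzero and GC. For $j=0,1$, the series
\[
w_j=f'\sh\partial_jg=b\sh\frac{\partial_jg}g
\]
is entire. Since $M(r,g)\le M(Ar,d)$, we have $\log^+M(r,g)\le\exp(Cr^\rho)$ for $r\ge1$ and suitable $C,\rho$. Theorem~\ref{th:lld} with $\delta=1$ shows that $w_j$ is GC. Thus $\partial_jg/g\in\mathcal K$, and induction with \eqref{eq:chain} gives
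\[
g^{\deg\eta}\sh\Phi\partial_\eta f\in\mathcal K\qquad\text{for every word }\eta.
\]

It follows that $g$ is algebraic over $\mathcal K$. Indeed, if $f$ has finite degree $k\ge1$, take $\eta\in\supp f$ of degree $k$. Then $\Phi\partial_\eta f=\partial_\eta f$ is nonzero and GC, so $g^k\in\mathcal K$. If $f$ is rational of infinite degree, take words of pairwise distinct degrees in $\supp f$, so many that their shifts are linearly dependent. Applying $\Phi$ to the dependence gives a nontrivial equation for $g$.

So $\sum_{j\le n}a_j\sh g^j=0$ with GC series $a_j$ and $a_n\neq0$. On every path, $|a_n\sh g|\le\sum_j|a_j|$. Hence $a_n\sh g$ is GC, and so is $g$ by Lemma~\ref{le:div}.

The last assertion follows from Theorem~\ref{th:main}(ii) and Lemma~\ref{le:upper}.
\end{proof}

\begin{corollary}
Let $m=1$, let $c,d$ be rational, and let $d$ be purely improper. If $d\circ c$ is nonlinear, then $c\,\check{@}\,d$ has Gevrey order one. In particular, it is not rational.
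\end{corollary}

The linear exception is real. Call a series \emph{linear time-invariant} if every word of positive degree in its support has the form $x_0^ax_j$.

\begin{proposition}\label{pr:lti}
If $c$ and $d$ are GC and linear time-invariant, then $g$ and $y$ are GC.
\end{proposition}

\begin{proof}
In this proof all products are catenations. Write $c_l=c_l^0+\sum_jC_{lj}x_j$ and $d_i=d_i^0+\sum_lD_{il}x'_l$, where $c_l^0$, $d_i^0$, $C_{lj}$ and $D_{il}$ are natural. Identifying $x_0'$ with $x_0$, we have $h_i=d_i^0+\sum_lD_{il}x_0c_l$. Let $h^0$ be the natural part of $h$, and let $\mathsf H_{ij}=\sum_lD_{il}x_0C_{lj}x_j$. Then \eqref{eq:loop} gives
\[
g=\sum_{k\ge0}\mathsf H^kh^0,\qquad y_l=c_l^0+\sum_jC_{lj}x_jg_j.
\]
A word of length $n$ has at most $2^n$ factorizations into nonempty words, and their lengths satisfy $\prod n_i!\le n!$. So these operations preserve a Gevrey bound with exponent $s<1$.
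\end{proof}

\begin{example}
Linearity alone is not sufficient. Let $c=x_1\exp(x_0)$ and $d=1+x'_1$, so that $h=1+x_0x_1\exp(x_0)$ is linear. By \eqref{eq:chain}, $\partial_1\partial_0g/g=\exp(x_0)$. This is entire but not a polynomial, so $g$ is not GC by Theorem~\ref{th:lld}.
\end{example}

\section{Closed Loops with a Finite Radius of Convergence}\label{sec:radius}

A series of Gevrey order one can still be entire. This section gives the stronger lower bound that $y$ is not entire. This means that, for some $i$ and some $\epsilon>0$,
\[
|y_i(\eta)|\ge\epsilon^{|\eta|}\,|\eta|!\qquad\text{for infinitely many words }\eta.
\]

\subsection{A Single Input}

\begin{theorem}\label{th:radius}
Let $m=1$, let $c,d$ be entire, and let $d$ be purely improper. If $h=d\circ c$ is nonlinear and is either rational or of finite degree, then $c\,\check{@}\,d$ is not entire.
\end{theorem}

\begin{proof}
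Suppose that $y$, and hence $g$, is entire. Put $T(\rr)=\log^+M(\rr,g)$. For $\eta\in\supp h$ with $\deg\eta\ge2$, the series
\[
w_\eta=g^{\deg\eta-1}\sh\Phi\partial_\eta h
\]
is entire and has a nonzero constant term. By \eqref{eq:key} and Theorem~\ref{th:lld},
\begin{equation}\label{eq:small}
\log M(\rr,w_\eta)\le C\log\frac{2+T((1+\delta)\rr)}\delta.
\end{equation}
If $\deg h=k<\infty$, take $\eta$ of degree $k$. Then $w_\eta=f\sh g^{k-1}$, where $f=\partial_\eta h$ is natural and $f(\one)\ne0$.

If $h$ is rational of infinite degree, there is a relation $\sum_{j=1}^n\alpha_j\partial_{\eta_j}h=0$ with all $\alpha_j\ne0$, where the words $\eta_j\in\supp h$ have degrees $2\le k_1<\cdots<k_n$. It gives $\sum_j\alpha_jw_{\eta_j}\sh g^{k_n-k_j}=0$. Hence $|w_{\eta_1}\sh g|\le C\sum_j|w_{\eta_j}|$ on every path.

Use \eqref{eq:div} to divide by $f$ in the first case and by $w_{\eta_1}$ in the second, and then apply \eqref{eq:small}. Taking $\delta/3$ in both steps and noting that $(1+\delta/3)^2\le1+\delta$, we obtain \eqref{eq:borel} for $g$. So $g$ is natural. Then $\Phi h=g=\Phi g$ shows that $h=g$ is natural, a contradiction.
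\end{proof}

\noindent\textbf{Remark}: The theorem covers every nonlinear rational plant with $m=q=1$ and every rational, linear time-invariant, non-natural controller with a nonzero constant term. In that case $h=d^0+Dx_0c$, in the notation of Proposition~\ref{pr:lti}, and this series is rational and nonlinear.

\subsection{Polynomial Systems with Several Inputs}

\begin{theorem}\label{th:poly}
Let $c,d$ be polynomials and $d$ purely improper. Then $c\,\check{@}\,d$ is entire if and only if, for each $i$, every word of $\supp h_i$ contains at most one letter, counted with multiplicity, whose index lies in the strong component of $i$ in the loop graph.
\end{theorem}

\begin{proof}
The series $h$ is a polynomial, and it suffices to decide when $g$ is entire.

Assume the condition. Order the strong components so that every arc leads to the same or an earlier component. Fix $r$ and consider the iterates $g^{(k)}$ from Lemma~\ref{le:upper} on nonnegative paths in $B(r)$. Suppose that their entries in the components preceding a component $S$ are uniformly bounded. An iterated integral is at most the product of the $L^1$ norms of its integrands. So $\mu_k(t)=\max_{i\in S}g_i^{(k)}[\gamma|_t]$ satisfies
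\[
\mu_{k+1}(t)\le C+C\int_0^t\sum_{j\in S}u_j(\tau)\,\mu_k(\tau)\,d\tau,
\]
with $C$ independent of $k$ and $\gamma$. Gronwall's argument gives $\mu_k\le Ce^{Cmr}$. By induction over the components and \eqref{eq:cauchy}, $g$ is entire.

Conversely, suppose that a word of $\supp h_{i_0}$ contains two letters from the component $S$ of $i_0$. For $j\in S$, give $x_j$ the weight
\[
\omega_j=1-\frac{\operatorname{dist}(j,i_0)}{2m}>\frac12,
\]
where $\operatorname{dist}$ is the directed distance from $j$ to $i_0$. Give every other letter, including $x_0$, the weight $\omega_j=-\epsilon$. Let $W_i$ be the largest weight of a word in $\supp h_i$, and let $\hat h_i$ be the part of $h_i$ of that weight. For small $\epsilon>0$,
\begin{equation}\label{eq:weights}
W_i>\omega_i,\qquad i=1,\ldots,m.
\end{equation}
For $i=i_0$, this follows from the two letters. For the other $i\in S$, it follows from a letter closer to $i_0$. For $i\notin S$, it follows from $\one\in\supp h_i$.

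Let $n$ bound the lengths of the words in $h$. The iterated integrals of length at most $n$ assign to each path a trajectory in the free nilpotent complex Lie group $G$ of step $n$. The $h_i$ are polynomial functions on $G$, and $\partial_0,\ldots,\partial_m$ act as invariant vector fields that generate its Lie algebra. The complement of a proper algebraic subset of $G$ is connected. By the Chow--Rashevskii theorem \cite{Mont}, any two of its points are joined by a trajectory that stays in it.

Let $\Delta$ be the dilation of $G$ induced by $u_j\mapsto2^{\omega_j}u_j$. Choose $z\in G$ with $\prod_i\hat h_i(z)\neq0$, and a path $\beta$ steering $z$ to $\Delta z$ while avoiding the zeros of $\prod_i\hat h_i$. Its $k$-th dilate $\beta_k$ steers $\Delta^kz$ to $\Delta^{k+1}z$ and has $\|u_j\|_1=O(2^{k\omega_j})$. By compactness there are $C>0$ and $k_0$ such that $|h_i|\ge2^{kW_i}/C$ along this trajectory for all $k\ge k_0$. Choose a path $\alpha$ steering the identity to $\Delta^{k_0}z$ while avoiding the zeros of $\prod_ih_i$.

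Let $\gamma_k=\alpha*\beta_{k_0}*\cdots*\beta_k=(u_0,\ldots,u_m)$. Define the path $\nu_k$ by $v_0=u_0$ and $v_j(t)=u_j(t)/h_j[\gamma_k|_t]$. By \eqref{eq:weights} and $\omega_0<0$, all the $\nu_k$ lie in one set $B(r)$.

Suppose that $g$ is entire. By \eqref{eq:loop}, the trajectories of $\Phi_g\nu_k$ and $\gamma_k$ are both integral curves of $v_0\partial_0+\sum_{j\ge1}v_jh_j\partial_j$ starting at the identity. They therefore coincide, and
\[
|g_{i_0}[\nu_k]|=|h_{i_0}(\Delta^{k+1}z)|\ge2^{kW_{i_0}}/C\longrightarrow\infty.
\]
This contradicts $M(r,g_{i_0})<\infty$.
\end{proof}

\end{document}
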